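\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{A short proof of Hon's theorem on optimal preconditioners for functions of Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A_n[f]$ be the Toeplitz matrix generated by a continuous $2\pi$-periodic complex-valued function $f$, and let $c_n[f]$ be its optimal circulant preconditioner. Hon showed that $e^{c_n[f]}-e^{A_n[f]}$ is, up to an error of any prescribed positive norm, a matrix of rank bounded independently of $n$. We give a short, self-contained proof that carries a Frobenius norm bound through the exponential, where earlier arguments carry a rank bound. The proof also covers $\sin z$, $\cos z$ and, with one formula changed, every function analytic on a neighbourhood of the convex hull of the range of $f$.
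\end{abstract}

\begin{keyword}
Toeplitz matrices \sep Matrix exponential \sep Circulant preconditioners \sep Frobenius norm
\MSC 65F08 \sep 15A16 \sep 15B05
\end{keyword}

\end{frontmatter}

\section{Introduction}

Following a proposal of Jin, Zhao and Tam \cite{JZT}, Hon \cite{Hon} analysed $g(c_n[f])$ as a preconditioner for $g(A_n[f])$ when $g(z)$ is $e^z$, $\sin z$ or $\cos z$. Here $A_n[f]$ is the Toeplitz matrix generated by a continuous $2\pi$-periodic complex-valued function $f$, and $c_n[f]$ is its optimal circulant preconditioner. The main result \cite[Theorem~4.2]{Hon} states that for every $\epsilon>0$ there are $M$ and $N$ such that, for $n>N$, the matrix $e^{c_n[f]}-e^{A_n[f]}$ is the sum of a matrix of rank at most $2M$ and a matrix of $2$-norm at most $\epsilon$. We give a simpler proof of this theorem.

Exponentials of Toeplitz matrices occur, for instance, in option pricing \cite{KL}. The preconditioner is attractive because a function of a circulant matrix is again circulant, so that systems with it are solved by fast Fourier transforms.

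Circulant preconditioning goes back to Strang \cite{Strang} and Olkin \cite{Olkin}, and the optimal preconditioner is due to T.~Chan \cite{TChan}. R.~Chan and Yeung \cite{CY} obtained the decomposition above for $g(z)=z$ by splitting off the corners of $c_n[p]-A_n[p]$, where $p$ is a trigonometric polynomial close to $f$. Hon's proof starts from this splitting. It truncates the exponential series, telescopes the differences of powers, and follows the growth of the corners under multiplication. Analytic functions were later treated by Hon and Wathen \cite{HW}, and the same scheme was applied to other preconditioners in \cite{Hon2}. One can also deduce the theorem from that of Chan and Yeung by working modulo the closed ideal of compact matrix sequences \cite[Section~4.1]{Roch}. This organises the approximation and the rank counting, but the case $g(z)=z$ and the properties of the ideal must be established first.

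The truncation and the rank counting are needed because a bound on the rank is lost under infinite sums and integrals. A bound on the Frobenius norm survives them. We therefore write $e^{c_n[f]}-e^{A_n[f]}$ exactly, as the image of $c_n[f]-A_n[f]$ under a linear map that is bounded in both the Frobenius norm and the $2$-norm. Rank enters only in the last step, through one singular value decomposition. The proof needs no corner splitting, no truncated series, no exponential of a matrix generated by $p$, and no prior knowledge of the case $g(z)=z$.

The ingredients are classical. Deducing clusters from Frobenius norm bounds is Tyrtyshnikov's method \cite{Tyr}, which Serra \cite{Serra} combined with Weierstrass approximation for $g(z)=z$. The linear map comes from Duhamel's formula \cite{VL}, and using one such map in several norms is familiar from the theory of double operator integrals \cite{BS}. Our contribution is to combine them into a proof of Hon's theorem.

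Section~2 gives two norm estimates, and Section~3 recalls Duhamel's formula. Section~4 proves the theorem and derives its consequences for preconditioning. Section~5 treats analytic functions. For numerical experiments we refer to \cite{Hon}.

\section{Norms of $c_n[f]$ and $A_n[f]$}

We write $\mathcal{C}_{2\pi}$ for the continuous $2\pi$-periodic complex-valued functions, $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. In this section $f$ may be any bounded measurable function on $[-\pi,\pi]$. Put
\[
a_k=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)e^{-\mathbf{i}k\theta}\,d\theta,
\qquad A_n[f]=(a_{j-l})_{j,l=0}^{n-1}.
\]
For $0\le k<n$, the $k$-th \emph{cyclic diagonal} consists of the positions $(j,l)$ with $j-l\equiv k \pmod n$. There $A_n[f]$ has $n-k$ entries $a_k$ and $k$ entries $a_{k-n}$. The optimal circulant preconditioner $c_n[f]$ is obtained by replacing each of these entries by their mean
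\[
c_k=\frac{(n-k)a_k+ka_{k-n}}{n}.
\]
Equivalently, if $S$ is the cyclic shift matrix, then
\begin{equation}\label{eq:mean}
c_n[f]=\frac1n\sum_{j=0}^{n-1}S^jA_n[f]S^{-j}.
\end{equation}
Both $A_n[f]$ and $c_n[f]$ are linear in $f$. The following two estimates are well known (see \cite{CJY,Tyr}), and we include their proofs.

\begin{lemma}\label{lem:two}
For all $n\ge1$, $\ \|c_n[f]\|_2\le\|A_n[f]\|_2\le\|f\|_\infty$.
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:mean}, since $S$ is unitary. For $\mathbf{x}\in\mathbb{C}^n$ put $x(\theta)=\sum_l x_le^{\mathbf{i}l\theta}$. Then
\begin{equation}\label{eq:form}
\mathbf{y}^*A_n[f]\mathbf{x}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,x(\theta)\overline{y(\theta)}\,d\theta,
\end{equation}
and by Cauchy--Schwarz and Parseval this has modulus at most $\|f\|_\infty\|\mathbf{x}\|_2\|\mathbf{y}\|_2$.
\end{proof}

\begin{lemma}\label{lem:frob}
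For all $n\ge1$, $\ \|c_n[f]-A_n[f]\|_F^2\le\sum_{|k|<n}|k|\,|a_k|^2$.
\end{lemma}

\begin{proof}
The main diagonals agree. For $1\le k<n$, the mean $c_k$ minimises the sum of the squared distances to the entries on the $k$-th cyclic diagonal. Comparing it with the point $a_k+a_{k-n}$ gives
\[
(n-k)|c_k-a_k|^2+k|c_k-a_{k-n}|^2\le(n-k)|a_{k-n}|^2+k|a_k|^2 .
\]
Now sum over $k$.
\end{proof}

For a trigonometric polynomial, Lemma~\ref{lem:frob} gives a bound independent of $n$.

\section{Preliminaries on the matrix exponential}

\begin{lemma}[Duhamel's formula]\label{lem:duh}
Let $A,C\in\mathbb{C}^{n\times n}$ have $2$-norm at most $r$, and put $\kappa=e^r$. The linear map $L(X)=\int_0^1e^{tC}Xe^{(1-t)A}\,dt$ satisfies
\begin{equation}\label{eq:L}
L(C-A)=e^C-e^A,\quad \|L(X)\|_2\le\kappa\|X\|_2,\quad \|L(X)\|_F\le\kappa\|X\|_F .
\end{equation}
\end{lemma}

\begin{proof}
For $X=C-A$ the integrand is the derivative of $e^{tC}e^{(1-t)A}$, which gives the identity. In either norm, the integrand is bounded by
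\[
\|e^{tC}\|_2\,\|X\|\,\|e^{(1-t)A}\|_2\le e^{tr}\|X\|e^{(1-t)r}=\kappa\|X\|. \qedhere
\]
\end{proof}

\section{Decompositions of the preconditioned matrices}

\subsection{The matrix $(e^{c_n[f]})^{-1}e^{A_n[f]}$}

The following is \cite[Theorem~4.2]{Hon}, with no lower bound on $n$.

\begin{theorem}\label{thm:main}
Let $f\in\mathcal{C}_{2\pi}$ and $\epsilon>0$. There is a positive integer $M$ such that for all $n\ge1$
\[
e^{c_n[f]}-e^{A_n[f]}=R_n+E_n,\qquad \rank R_n\le2M,\qquad \|E_n\|_2\le\epsilon .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:two}, we may apply Lemma~\ref{lem:duh} to $A=A_n[f]$ and $C=c_n[f]$ with $\kappa=e^{\|f\|_\infty}$. By the Weierstrass theorem there is a trigonometric polynomial $p(\theta)=\sum_k\rho_ke^{\mathbf{i}k\theta}$ with $\|f-p\|_\infty\le\epsilon/(4\kappa)$. Put $\beta=\sum_k|k|\,|\rho_k|^2$. By linearity,
\[
e^C-e^A=\underbrace{L\bigl(c_n[p]-A_n[p]\bigr)}_{G_n}
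+\underbrace{L\bigl(c_n[f-p]-A_n[f-p]\bigr)}_{H_n}.
\]
By \eqref{eq:L}, Lemma~\ref{lem:frob} for $p$, and Lemma~\ref{lem:two} for $f-p$,
\[
\|G_n\|_F^2\le\kappa^2\beta,\qquad \|H_n\|_2\le2\kappa\|f-p\|_\infty\le\epsilon/2 .
\]
The squares of the singular values of $G_n$ add up to $\|G_n\|_F^2$, so at most $4\kappa^2\beta/\epsilon^2$ of these singular values exceed $\epsilon/2$. Let $R_n$ be the sum of the corresponding terms in the singular value decomposition of $G_n$. Then $\|G_n-R_n\|_2\le\epsilon/2$. The claim holds with $E_n=G_n-R_n+H_n$ and any integer $M>2\kappa^2\beta/\epsilon^2$, a bound that does not involve $n$.
\end{proof}

The consequences for preconditioning follow as in \cite{Hon}.

\begin{corollary}\label{cor:exp}
Let $f\in\mathcal{C}_{2\pi}$, $\epsilon>0$ and $P_n=(e^{c_n[f]})^{-1}e^{A_n[f]}$. There is a positive integer $M$ such that for all $n\ge1$
\[
P_n=I_n+\widehat R_n+\widehat E_n,\qquad P_n^*P_n=I_n+\overline R_n+\overline E_n,
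\]
where $\rank\widehat R_n\le2M$, $\rank\overline R_n\le4M$, and $\|\widehat E_n\|_2,\|\overline E_n\|_2\le\epsilon$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:two}, $B_n=(e^{c_n[f]})^{-1}=e^{-c_n[f]}$ satisfies $\|B_n\|_2\le\gamma:=e^{\|f\|_\infty}$. Choose $\delta>0$ with $2\delta+\delta^2\le\epsilon$, and apply Theorem~\ref{thm:main} with tolerance $\delta/\gamma$. The first decomposition holds with $\widehat R_n=-B_nR_n$ and $\widehat E_n=-B_nE_n$, and $\|\widehat E_n\|_2\le\delta$. The second holds with
\[
\overline R_n=\widehat R_n^*P_n+(I_n+\widehat E_n)^*\widehat R_n,\qquad
\overline E_n=\widehat E_n+\widehat E_n^*+\widehat E_n^*\widehat E_n . \qedhere
\]
\end{proof}

In particular, at most $4M$ eigenvalues of the normal equations matrix $P_n^*P_n$ lie outside $[1-\epsilon,1+\epsilon]$.

\begin{remark}
The statement of Hon's theorem prescribes neither the shape of $R_n$ nor the size of $M$, and the two proofs differ in these respects. The proof in \cite{Hon} places $R_n$ in the corners. For a fixed trigonometric polynomial $f$ and large $n$, it also gives a better dependence of $M$ on $\epsilon$ than ours. On the other hand, Lemmas~\ref{lem:two}, \ref{lem:frob} and~\ref{lem:duh} do not need continuity. If $f$ is bounded and $|a_k|\le b/|k|$ for $k\ne0$, they give directly
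\[
\|e^{c_n[f]}-e^{A_n[f]}\|_F^2\le2b^2e^{2\|f\|_\infty}(1+\log n).
\]
For such $f$ and fixed $\epsilon$, the decomposition therefore holds with rank $\mathcal{O}(\log n)$. This applies to the function $\frac43\theta\cos\theta$ tested in \cite[Example~1]{Hon}, whose periodic extension has a jump.
\end{remark}

\subsection{The matrices $(\sin c_n[f])^{-1}\sin A_n[f]$ and $(\cos c_n[f])^{-1}\cos A_n[f]$}

\begin{theorem}\label{thm:trig}
Let $f\in\mathcal{C}_{2\pi}$, $\epsilon>0$, and let $g$ be $\sin$ or $\cos$. There is a positive integer $M$ such that, for all $n\ge1$, $g(c_n[f])-g(A_n[f])$ is the sum of a matrix of rank at most $2M$ and a matrix of $2$-norm at most $\epsilon$.
\end{theorem}

\begin{proof}
We have $g(z)=\alpha_+e^{\mathbf{i}z}+\alpha_-e^{-\mathbf{i}z}$ with $|\alpha_\pm|=\frac12$. Apply Theorem~\ref{thm:main} to $\mathbf{i}f$ and $-\mathbf{i}f$, combine the two decompositions with these coefficients, and add the two values of $M$.
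\end{proof}

Recall the absolute value $|B|=(B^*B)^{1/2}$, used for preconditioning in \cite{PW}.

\begin{corollary}\label{cor:trig}
Let $f\in\mathcal{C}_{2\pi}$, $\epsilon>0$, and let $g$ be $\sin$ or $\cos$. Assume that $g(c_n[f])$ is invertible and $\|g(c_n[f])^{-1}\|_2\le\gamma$ for all $n$. Then the conclusions of Corollary~\ref{cor:exp} hold for $P_n=g(c_n[f])^{-1}g(A_n[f])$. If in addition $f$ is real-valued, then
\[
|g(c_n[f])|^{-1}g(A_n[f])=Q_n+\widetilde R_n+\widetilde E_n,
\]
where $Q_n$ is Hermitian and unitary, $\rank\widetilde R_n\le2M$ and $\|\widetilde E_n\|_2\le\epsilon$.
\end{corollary}

\begin{proof}
Repeat the proof of Corollary~\ref{cor:exp} with $B_n=g(c_n[f])^{-1}$ and Theorem~\ref{thm:trig}. For real $f$ the matrix $g(c_n[f])$ is Hermitian, so $Q_n=|g(c_n[f])|^{-1}g(c_n[f])$ is Hermitian and unitary. Multiply the decomposition of $P_n$ on the left by $Q_n$.
\end{proof}

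\section{Extension to analytic functions}

The exponential entered the proof of Theorem~\ref{thm:main} only through \eqref{eq:L}. For other functions Cauchy's formula supplies the map $L$, as it does in the study of low-rank updates \cite{BKS}.

\begin{theorem}
Let $f\in\mathcal{C}_{2\pi}$, and let $g$ be analytic on an open set $\Omega$ containing the convex hull $K$ of the range of $f$. Then $g(c_n[f])$ and $g(A_n[f])$ are defined for all $n$, and for every $\epsilon>0$ the conclusion of Theorem~\ref{thm:trig} holds for $g$.
\end{theorem}

\begin{proof}
Let $B$ be either $A=A_n[f]$ or $C=c_n[f]$, and let $\mathbf{x}$ be a unit vector. By \eqref{eq:form} and \eqref{eq:mean}, $\mathbf{x}^*B\mathbf{x}$ is an average of values of $f$, so it lies in the compact convex set $K$. Hence
\[
\|(zI_n-B)\mathbf{x}\|_2\ge|z-\mathbf{x}^*B\mathbf{x}|\ge\dist(z,K).
\]
Thus the eigenvalues of $B$ lie in $K$, and $\|(zI_n-B)^{-1}\|_2\le1/\dist(z,K)$ for $z\notin K$.

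Choose $\delta>0$ so that the compact convex set $\{z:\dist(z,K)\le\delta\}$ lies in $\Omega$. Let $\Gamma$ be its positively oriented boundary, of length $\ell$, and define
\[
L(X)=\frac1{2\pi\mathbf{i}}\int_\Gamma g(z)\,(zI_n-C)^{-1}X(zI_n-A)^{-1}\,dz .
\]
The resolvent identity and Cauchy's formula give $L(C-A)=g(C)-g(A)$. The two inequalities in \eqref{eq:L} hold with $\kappa=1+\ell\max_\Gamma|g|/(2\pi\delta^2)$, which is independent of $n$. The proof of Theorem~\ref{thm:main} now applies with this $L$ and $\kappa$.
\end{proof}

\end{document}
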